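# TRIANGULATED PRECONDITIONERS FOR NETWORK FLOW PROBLEMS: NEAR-OPTIMALITY OF LAPLACIANS AND HARDNESS OF CHOOSING THE SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix with a triangulated nonzero pattern can be factored without fill-in. We study how well such matrices can precondition the weighted Laplacians that arise in interior point methods for min cost flow, allowing arbitrary positive semidefinite matrices and auxiliary variables. Given a weighted graph and a triangulated pattern, we construct in polynomial time a *Laplacian* preconditioner, with auxiliary nodes and a new pattern, that nearly matches the best preconditioner on the given pattern in condition number, width, storage, and factorization cost. The losses are polylogarithmic in the order of the pattern and in the ratio of the extreme weights. Choosing the pattern, on the other hand, is intractable. Unless $\mathcal{NP}$ has quasi-polynomial algorithms, no polynomial algorithm can always find a triangulated preconditioner with $O(n)$ nonzeros and condition number below $n^{1/2-\varepsilon}$, even when a triangulated subgraph with at most $4n$ arcs achieves $n^\varepsilon$. For a prescribed small width the threshold is $n^{1-\varepsilon}$, even when a brother-connected tree achieves $n^\varepsilon$. Both exponents are optimal.

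**Key words.** min cost flow problems, preconditioning, triangulated graphs, brother-connected trees, hardness of approximation

**AMS subject classifications.** 65F08, 90C51, 68Q17

## 1. Introduction.

Let $G=(N,A)$ be a connected graph with $n\ge2$ nodes, $m$ arcs, and node-arc incidence matrix $E$. An interior point (IP) method for the min cost flow problem

$$\min\{cx: Ex=b,\ 0\le x\le u\}$$

spends most of its time on linear systems

$$M\Delta y=d,\qquad M=E\Theta E^T, \tag{1.1}$$

where the diagonal matrix $\Theta$ of positive arc weights $\theta_e$ changes at every iteration. Exact factorization of the Laplacian $M$ may create much fill-in. For this reason (1.1) is commonly solved by the preconditioned conjugate gradient (PCG) method.

Resende and Veiga [17] preconditioned (1.1) with a spanning tree, and Vaidya's preconditioners add a few arcs to such a tree (see [3]). Frangioni and Gentile [5] proposed *triangulated* subgraphs, which have no fill-in under a suitable ordering [18]. They introduced the class of *brother-connected trees* (BCTs) and gave heuristics for finding BCTs of large weight, continued in [6]. Their experiments show substantial gains over trees on some instances and none on others.

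Another line of work keeps the preconditioner a Laplacian but adds auxiliary nodes [7, 15, 12]. The general guarantees for these methods hold for all graphs, or are expressed through parameters such as expansion. For example, Kolla, Makarychev, Saberi, and Teng [11] find in polynomial time a reweighted subgraph with $n-1+k$ arcs and condition number $(n/k)\log^{O(1)}n$. Such bounds do not compare the result with the best preconditioner of the same cost for the instance at hand.

Arc weight serves in [5] as a substitute for spectral quality. Behind this choice lie two questions. How much is lost by using graphs, rather than arbitrary matrices with a triangulated pattern? And when an excellent triangulated preconditioner exists, can it be found? We answer both, with quality measured by the condition number.

For the first question, the loss is at most polylogarithmic on every instance, provided auxiliary nodes are allowed (Theorem 3.4). The logarithms are those of the number of variables and of the ratio of the extreme weights. The competing matrix may have entries of any sign and auxiliary variables of its own. Our preconditioner is a union of logarithmically many star forests, and it is computed in polynomial time from $G$, $\Theta$, and the competitor's *pattern* alone. Earlier comparisons with an optimal preconditioner, such as [9], optimize over a prescribed convex family. Here the competitor is a Schur complement, and it is converted into a graph.

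The answer to the second question is negative, unless $\mathcal{NP}$ has quasi-polynomial algorithms (Theorem 4.4 and Corollary 4.5). The bound of [11] gives condition number about $n^{1/2}$ with a factor of linear size, and about $n$ with bounded width. We show that no polynomial algorithm improves either exponent, even on graphs having a subgraph preconditioner of the required cost and condition number $n^\varepsilon$. This remains true if the algorithm may use arbitrary matrices, auxiliary variables, and $2^{(\log n)^{1-\varepsilon}}$ times the allowed size or width. Exact factorization behaves very differently: although minimum fill-in is $\mathcal{NP}$-hard [20], the minimum width $w$ can be approximated within $O(\sqrt{\log w})$ [4]. To our knowledge neither theorem was known.

Our results concern matrices that are free of fill-in *by virtue of their pattern*, as in [5]. Recursive solvers [19] and approximate Cholesky factorizations [13, 14] lie outside this class, and our lower bounds do not apply to them.

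Section 2 defines the class and proves two basic lemmas. Section 3 treats the case in which the pattern is given, and section 4 the case in which it must be found. Section 5 lists some open questions.

## 2. Triangulated preconditioners.

Arc directions play no role, and logarithms are in base 2. For a symmetric matrix $K$ we write $K[z]=z^TKz$, so that

$$M[x]=\sum_{e=\{i,j\}\in A}\theta_e|x_i-x_j|^2 .$$

If the entries of $z$ are themselves vectors, $K[z]$ denotes the sum over their coordinates.

**DEFINITION 2.1.** *A* support *is a connected triangulated graph $\Gamma$ on a node set $W\supseteq N$, with an ordering in which the later neighbors $B_t$ of each node $t$ form a clique. With $d_t=|B_t|+1$, put*

$$\operatorname{width}(\Gamma)=\max_t d_t,\qquad \operatorname{size}(\Gamma)=\sum_t d_t,\qquad \operatorname{work}(\Gamma)=\sum_t d_t^2 .$$

*A* preconditioner on $\Gamma$ *is a positive semidefinite matrix $K$, indexed by $W$, whose off-diagonal nonzeros lie on edges of $\Gamma$. Its Schur complement $P$ on $N$ is given by*

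$$P[x]=\min\{K[z]:z|_N=x\}.$$

*Its* condition number *$\kappa(K)$ is the least $\kappa$ such that $M\preceq cP\preceq\kappa M$ for some $c>0$, or $\infty$ if there is none. The infimum of $\kappa(K)$ over all preconditioners on $\Gamma$ is $\kappa^*(\Gamma)$.*

Nodes of $W\setminus N$ are *auxiliary*. We always scale $K$ so that $c=1$. The minimizing extension $z$ can be chosen linear in $x$. Factoring $K$ takes $O(\operatorname{work}(\Gamma))$ operations, after which a system with matrix $P$ is solved in $O(\operatorname{size}(\Gamma))$ operations. For a spanning subgraph $S$ of $G$, we denote by $M_S$ its Laplacian with the original weights.

In the *elimination tree* of $\Gamma$, the father of $t$ is the first node of $B_t$. Let $D_t$ consist of $t$ and its descendants. We use three standard facts:

- $B_t$ consists of ancestors of $t$;
- $B_s\subseteq B_t\cup\{t\}$ if $s$ is a son of $t$;
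- $B_s\subseteq D_t\cup B_t$ if $s\in D_t$.

### 2.1. Brother-connected trees.

A BCT of depth 1 is a tree. A BCT of depth at most $h+1$ is a rooted spanning tree together with node-disjoint BCTs of depth at most $h$, each on a set of sons of one node. In the ordering of [5, Theorem 2.3], a BCT of depth $h$ is a support of width at most $h+1$.

The *closure* of a rooted tree joins every node to all its ancestors. The closure of a tree of height $h$ is a BCT of depth at most $h$: take the star at the root as the spanning tree and recurse on the subtrees.

### 2.2. Separators.

The next two lemmas show how small width limits the condition number.

**LEMMA 2.2.** *Let $\Gamma$ have width $w$, and let $N_0\subseteq W$ be nonempty. There is a set $X$ of at most $w$ nodes such that each component of $\Gamma-X$ contains at most half of $N_0$. If $w\le|N_0|/2$, some union $W'$ of these components contains between a quarter and a half of $N_0$.*

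*Proof.* Take a lowest $t$ such that $D_t$ contains more than half of $N_0$, and let $X=B_t\cup\{t\}$. Each component lies outside $D_t$ or inside $D_s$ for a son $s$ of $t$. To obtain $W'$, add components in decreasing order of their share of $N_0$ until a quarter is reached. □

**LEMMA 2.3.** *Let $K$ be a preconditioner on $\Gamma$, and let $W'$ be a union of components of $\Gamma-X$. Suppose there are more than $|X|$ nonconstant vectors $f\in\mathbb R^N$, each satisfying $M[f\mathbf 1_{W'}]\ge\gamma M[f]$, such that no arc of $G$ has an end in the nonzero set of one of them and an end in the nonzero set of another. Then $\kappa(K)\ge\gamma$.*

*Proof.* Assume $\kappa(K)<\infty$. By counting dimensions, some nontrivial combination $x=\sum_f c_ff$ has a minimizing extension $z$ that vanishes on $X$. Let $z'=z\mathbf 1_{W'}$. No entry of $K$ couples $z'$ with $z-z'$, so

$$\kappa(K)M[x]\ge K[z]\ge K[z']\ge M[x\mathbf 1_{W'}].$$

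By the hypothesis on arcs, $M[x]=\sum c_f^2M[f]>0$ and $M[x\mathbf 1_{W'}]=\sum c_f^2M[f\mathbf 1_{W'}]$. □

## 3. Finding a preconditioner when a support is given.

Fix a support $\Gamma$ on $W$ and put

$$U=\frac{\max_e\theta_e}{\min_e\theta_e},\qquad \lambda=\lceil\log|W|\rceil+1,\qquad \phi=\frac1{256\lceil\log n\rceil}.$$

We will replace each arc $\{i,j\}$ by a path of length two through an auxiliary node, called a *hub*. For a small condition number, the nodes attached to one hub must be well connected in $G$. For small fill-in, few hubs may be needed at any node of the elimination tree. Each round of the construction achieves both for a constant fraction of the remaining weight.

### 3.1. Grouping the nodes.

Let $R\subseteq A$ be the nonempty set of remaining arcs and $\theta(R)$ their total weight. Let $\mu_i$ be the weight of the arcs of $R$ at node $i$, and let $N_R=\{i:\mu_i>0\}$. For $C\subseteq N_R$ put

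$$\operatorname{Var}_C(x)=\min_{\alpha\in\mathbb R}\sum_{i\in C}\mu_i(x_i-\alpha)^2 .$$

For a partition $\mathcal C$ of $N_R$, let $C(i)$ be the part containing $i$, and let $\chi_C$, $C\in\mathcal C$, be the unit vectors of $\mathbb R^{\mathcal C}$.

The following lemma applies the recursive partitioning of Kannan, Vempala, and Vetta [10] to a smoothed version of $G$. Stars over well-connected clusters were used as preconditioners by Koutis and Miller [12].

**LEMMA 3.1.** *Given $\tau\ge1$, one can find in polynomial time a partition $\mathcal C$ of $N_R$ such that*

(a) *$\sum_C\operatorname{Var}_C(x)\le2\tau\phi^{-2}M[x]$ for all $x\in\mathbb R^N$;*

(b) *some $y:N\to\mathbb R^{\mathcal C}$ satisfies*

$$\sum_{i\in N_R}\mu_i|y_i-\chi_{C(i)}|^2+\tau M[y]\le\theta(R)/64 .$$

*Proof.* For $x\in\mathbb R^{N_R}$ define

$$Q[x]=\min_{f\in\mathbb R^N}\Big\{\sum_{i\in N_R}\mu_i(f_i-x_i)^2+\tau M[f]\Big\}. \tag{3.1}$$

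This is a Schur complement of a Laplacian: attach a pendant node to each $i\in N_R$ by an arc of weight $\mu_i$, and eliminate $N$. Hence $Q[x]=\sum_{\{i,j\}}a_{ij}(x_i-x_j)^2$ with $a_{ij}\ge0$. Taking $f=0$ for $x=\mathbf 1_{\{i\}}$ gives $\sum_ja_{ij}\le\mu_i$. Also, $Q[x|_{N_R}]\le\tau M[x]$ for $x\in\mathbb R^N$.

We use Cheeger's inequality in the following form [16] (see also [10]). If

$$\sum_{\{i,j\}\subseteq C}a_{ij}(x_i-x_j)^2<\tfrac12\phi^2\operatorname{Var}_C(x), \tag{3.2}$$

then thresholding $x$ yields a set $S\subset C$ with $\mu(S)\le\mu(C)/2$ and $a(S,C\setminus S)<\phi\mu(S)$. Gaussian elimination decides whether such an $x$ exists, and finds one if so. Start from the single part $N_R$, and split parts in this way as long as possible. At the end (3.2) fails for every part and every $x$, which gives (a).

Charge each split to its smaller side $S$, at the rate $\phi\mu_i$ to node $i$. Node $i$ is charged at most $\log(\mu(N_R)/\mu_i)$ times. By the entropy bound, the total $a$-weight between parts is at most

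$$\phi\sum_i\mu_i\log\frac{\mu(N_R)}{\mu_i}\le\phi\,\mu(N_R)\log n\le\frac{\theta(R)}{128}.$$

Thus $\sum_CQ[\mathbf 1_C]\le\theta(R)/64$. For (b), let coordinate $C$ of $y$ be the minimizer in (3.1) for $x=\mathbf 1_C$. □

### 3.2. Routing the groups along the elimination tree.

An arc *crosses* $t$ if exactly one of its ends lies in $D_t$. Equivalently, the tree path between its ends uses the edge from $t$ to its father.

The next lemma is the only place where the entries of the competing matrix are examined. It says that the value at the end of an arc crossing $t$ is nearly a linear combination of the values on $B_t$, for all such $t$ at once. The proof uses the dyadic argument of the Rademacher–Menshov inequality.

**LEMMA 3.2.** *Let $K$ be a preconditioner on $\Gamma$ with $M\preceq P$. Let $z:W\to\mathbb R^{\mathcal C}$, and put $V_t=\operatorname{span}\{z_s:s\in B_t\}$. There are numbers $\delta_e\ge0$ with*

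$$\sum_{e\in A}\theta_e\delta_e^2\le2\lambda^2K[z]$$

*such that $\operatorname{dist}(z_i,V_t)\le\delta_e$ whenever $e=\{i,j\}$, $i\in D_t$, and $j\notin D_t$.*

*Proof.* Write $K=L\Lambda L^T$, where $\Lambda\ge0$ is diagonal, $L$ is unit lower triangular, and the subdiagonal nonzeros of column $s$ lie in $B_s$. This is possible also for singular $K$, since a zero pivot has a zero row. Put $c=L^Tz$, that is,

$$c_s=z_s+\sum_{a\in B_s}L_{as}z_a .$$

For $I\subseteq W$ let $z^I$ solve $L^Tz^I=c\mathbf 1_I$. Then $z^I$ is additive over disjoint sets $I$, and $K[z^I]=\sum_{s\in I}\Lambda_{ss}|c_s|^2$.

Take $I=D_t$. Back substitution shows that $z^I$ vanishes outside $D_t$. The vector $z-z^I$ satisfies the homogeneous equations on $D_t$. Its values there are therefore linear combinations of its values on $B_t$, where it agrees with $z$. Consequently

$$\operatorname{dist}(z_i,V_t)\le|z_i^{I}|=|z_i^{I}-z_j^{I}|. \tag{3.3}$$

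List $W$ in a postorder of the elimination tree. Each $D_t$ is then an interval, and so a disjoint union of at most $2\lambda$ dyadic intervals. Define

$$\delta_e^2=2\lambda\sum_{I\text{ dyadic}}|z_i^I-z_j^I|^2 .$$

By the Cauchy–Schwarz inequality, $\delta_e$ bounds (3.3). Each node lies in $\lambda$ dyadic intervals, whence

$$\sum_e\theta_e\delta_e^2=2\lambda\sum_IM[z^I|_N]\le2\lambda\sum_IK[z^I]=2\lambda^2K[z].\qquad □$$

We can now replace the unknown matrix by a linear program. Its variables are $p_{Ct},p'_{Ct}\ge0$, for $C\in\mathcal C$ and $t\in W$, and $v_e\in[0,1]$, for $e\in R$. We fix $v_e=0$ unless both ends of $e$ lie in one part. The program is

$$\begin{aligned}
\max\ &\textstyle\sum_{e\in R}\theta_ev_e\\
\text{s.t. }&\textstyle\sum_Cp_{Ct}\le|B_t|,\quad\sum_Cp'_{Ct}\le1&&\text{for all }t,\\
&p_{Cs}\le p_{Ct}+p'_{Ct}&&\text{if $s$ is a son of $t$},\\
&v_e\le p_{Ct}&&\text{if $e\subseteq C$ and $e$ crosses $t$}.
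\end{aligned}\tag{3.4}$$

**LEMMA 3.3.** *If $\kappa>\kappa^*(\Gamma)$ and $\mathcal C$ is given by Lemma 3.1 with $\tau=2\lambda^2\kappa$, then (3.4) has value at least $3\theta(R)/8$.*

*Proof.* Choose $K$ with $M\preceq P\preceq\kappa M$. Let $y$ be as in Lemma 3.1(b), and let $z$ be its minimizing extension. Lemma 3.2 gives

$$\sum_e\theta_e\delta_e^2\le2\lambda^2\kappa M[y]=\tau M[y]\le\theta(R)/64 .$$

Combining this with Lemma 3.1(b), we obtain

$$\sum_{e=\{i,j\}\in R}\theta_e\Big(|y_i-\chi_{C(i)}|^2+|y_j-\chi_{C(j)}|^2+|y_i-y_j|^2+\delta_e^2\Big)\le\frac{\theta(R)}{32}.$$

Call $e$ *good* if its term in parentheses is at most $1/16$. Good arcs carry at least half of $\theta(R)$. For a good arc, $|\chi_{C(i)}-\chi_{C(j)}|\le3/4$, so both ends lie in one part $C$. Moreover, $\operatorname{dist}(\chi_C,V_t)\le1/2$ for every $t$ that the arc crosses.

Let $p_{Ct}$ be the squared norm of the orthogonal projection of $\chi_C$ on $V_t$. Let $p_{Ct}+p'_{Ct}$ be the same quantity for $V_t^+=V_t+\operatorname{span}\{z_t\}$. Then

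$$\sum_Cp_{Ct}=\dim V_t\le|B_t|,\qquad\sum_Cp'_{Ct}=\dim V_t^+-\dim V_t\le1 .$$

The constraints for sons hold because $V_s\subseteq V_t^+$. Finally, we may set $v_e=3/4$ on good arcs and $v_e=0$ on the others. □

### 3.3. The preconditioner.

It remains to round (3.4) and iterate.

**THEOREM 3.4.** *Let $\rho=\lfloor\log_{6/5}(mU)\rfloor+1$. Given $G$, rational weights $\Theta$, and a support $\Gamma$, a deterministic polynomial algorithm constructs a weighted graph $H$ and a support $\Gamma'$ containing it, with the following properties. The graph $H$ is a union of at most $\rho$ star forests with auxiliary centers and leaves in $N$. Its Laplacian $K_H$ satisfies*

$$\kappa(K_H)=O\big(\rho\log^2n\,\log^2|W|\big)\,\kappa^*(\Gamma).$$

*Furthermore,*

$$\operatorname{width}(\Gamma')\le8\rho\operatorname{width}(\Gamma),\quad \operatorname{size}(\Gamma')=O(\rho^2)\operatorname{size}(\Gamma),\quad \operatorname{work}(\Gamma')=O(\rho^3)\operatorname{work}(\Gamma).$$

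*Proof.* Try $\kappa=1,2,4,\dots$ in turn, with $\tau=2\lambda^2\kappa$. Each attempt starts from $R=A$ and performs the rounds described below. It is abandoned if (3.4) ever has value less than $3\theta(R)/8$. By Lemma 3.3, an attempt with $\kappa\le2\kappa^*(\Gamma)$ succeeds. The number of attempts is polynomial, since a unit-weight spanning tree of $\Gamma$ shows that $\kappa^*(\Gamma)\le|W|^2nmU$.

*One round.* Compute $\mathcal C$ and solve (3.4). Call an arc *served* if $v_e\ge1/4$. Served arcs have weight at least $\theta(R)/6$, and they are removed from $R$ at the end of the round. Hence $R$ is empty after at most $\rho$ rounds.

For a threshold $\xi\in[1/8,1/4]$, call the tree edge from $t$ to its father *active for $C$* if $p_{Ct}\ge\xi$. The connected components of these edges, each having at least one edge, are the *subtrees of $C$*. The *top* of a subtree is its highest node.

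If $t$ lies in a subtree of $C$, then $p_{Ct}+p'_{Ct}\ge1/8$. Therefore

$$\text{at most }8d_t\text{ subtrees of this round contain }t. \tag{3.5}$$

If $t$ is the top of a subtree of $C$, then $p_{Ct}<\xi\le p_{Ct}+p'_{Ct}$. This includes the root, where $p_{Ct}=0$. For uniformly random $\xi$, the number $n_t$ of subtrees with top $t$ thus has expectation at most $8\sum_Cp'_{Ct}\le8$. Among the polynomially many distinct outcomes, choose one with

$$\sum_tn_t\left(\frac{d_t}{\operatorname{size}(\Gamma)}+\frac{d_t^2}{\operatorname{work}(\Gamma)}\right)\le16. \tag{3.6}$$

The tree path of a served arc $e=\{i,j\}\subseteq C$ lies in one subtree of $C$. Create one hub for each subtree used in this way, and join $i$ and $j$ to that hub with weight $2\theta_e$, adding the weights of parallel edges. A node belongs to one part and to at most one subtree of that part. So each round contributes a star forest.

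*Condition number.* Let $P_H$ be the Schur complement of $K_H$. For any hub value $\alpha$,

$$(x_i-x_j)^2\le2(x_i-\alpha)^2+2(x_j-\alpha)^2,$$

so $M\preceq P_H$. In the other direction, give each hub the $\mu$-weighted mean of $x$ on its part. The stars of one round then contribute at most $2\sum_C\operatorname{Var}_C(x)$. Lemma 3.1(a) yields $P_H\preceq4\rho\tau\phi^{-2}M$, which is the stated bound.

*Support.* Obtain $\Gamma'$ from $H$ by joining any two hubs whose subtrees share a node. Order $N$ first, and then the hubs according to the positions of their tops in the ordering of $\Gamma$.

A node $i\in N$ has at most $\rho$ neighbors. They form a clique, because all their subtrees contain $i$. Now consider a hub with top $t$. The subtree of any later neighbor meets $D_t$ and has its top at $t$ or above, so it contains $t$. The later neighbors therefore form a clique. By (3.5), this clique together with the hub has at most $8\rho d_t$ nodes. This proves the bound on the width. Summing over hubs and rounds with (3.6) gives

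$$\operatorname{size}(\Gamma')\le2\rho n+128\rho^2\operatorname{size}(\Gamma),\qquad\operatorname{work}(\Gamma')\le4\rho^2n+1024\rho^3\operatorname{work}(\Gamma).\qquad □$$

In particular, weighted BCTs with auxiliary nodes can compete with every preconditioner of small width.

**COROLLARY 3.5.** *If $\Gamma$ has width $w$, there is a weighted BCT of depth $O(\rho w\log(\rho n))$, on $N$ and auxiliary nodes, whose Laplacian has condition number $O(\rho\log^2n\log^2|W|)\,\kappa^*(\Gamma)$.*

*Proof.* The graph $\Gamma'$ has at most $(\rho+1)n$ nodes. Apply Lemma 2.2 recursively to it and to the resulting components, arranging each separator as a path below the previous one. This gives a rooted tree of height $O(\rho w\log(\rho n))$ whose closure contains $H$. Since $H$ is connected, sufficiently small positive weights on the other edges of the closure at most double the condition number. □

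Auxiliary nodes cannot be dropped from these statements. On a bounded-degree expander with unit weights, one star has width 2 and bounded condition number. If instead $W=N$ and the width is $w\le n/2$, take $X$ and $W'$ from Lemma 2.2 with $N_0=N$. The argument of Lemma 2.3, applied to $z=\mathbf 1-\mathbf 1_X$, gives $\kappa\ge M[\mathbf 1_{W'}]/M[\mathbf 1_X]=\Omega(n/w)$.

## 4. Finding the support.

We now show that the support given as input to Theorem 3.4 cannot in general be computed, even approximately.

The reduction uses the fact that many heavy arcs can be replaced by paths through one hub. Paying for hubs rather than for arcs turns the search for a separator into a *label cut* problem, which is hard to approximate [21]. There is an obstacle, however. The arcs at the hubs that are not chosen must also be separated. They can be replaced by lighter hubs, which in turn need still lighter ones. To obtain the optimal exponents, we need a label cut instance with a hierarchy of labels that the intended solution respects at every level.

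### 4.1. Networks with nested labels.

A *network* is a connected multigraph with two nonadjacent terminals. A *hierarchy of depth $J$* on it is a sequence $\Pi_0,\dots,\Pi_J$ of partitions of its edges, each refining the previous one, where $\Pi_0$ has a single class. The classes form a rooted tree. Classes at different depths are regarded as distinct.

We rely on the following result of Alon, Feige, Wigderson, and Zuckerman [2], in which $\alpha(F)$ is the independence number and $|F|$ the number of nodes. For every $\eta>0$ there are a constant $\Delta\ge2$ and a polynomial reduction from satisfiability to pairs $(F,a)$, where $F$ has maximum degree at most $\Delta$ and $0<a\le1$, such that

$$\text{satisfiable}\Rightarrow\alpha(F)\ge a|F|,\qquad\text{unsatisfiable}\Rightarrow\alpha(F)\le\eta a|F|. \tag{4.1}$$

We may assume that $F$ has an edge. Since always $\alpha(F)\ge|F|/(\Delta+1)$, we may also assume $a\ge1/(\Delta+1)$. We amplify this gap by substitution, a standard device for monotone formulas (see [1]).

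**LEMMA 4.1.** *Fix $J\ge1$. From a formula of length $\nu$ and an even integer $T\ge2$ one can construct, in time $\nu^{O(T)}$, a network $\mathcal N$ with a hierarchy of depth $J$, and positive integers $k,k'\le\nu^{O(T)}$ with $k\le(J+1)k'$ and $k'/k\ge2^{T/2}/(2J+2)$, such that the following hold.*

(a) *If the formula is satisfiable, there are a 2-coloring of the nodes that separates the terminals and a family of at most $k$* selected *classes, containing the root and closed under taking fathers, with two properties. Every bichromatic edge lies in a selected class of $\Pi_J$. If the father of a class is not selected, all ends of the edges of that class have the same color.*

(b) *If the formula is unsatisfiable, the terminals remain connected after deleting any fewer than $k'$ classes of $\Pi_1$.*

*Proof.* Consider networks whose edges carry labels from a given set. A set of labels is a *cut* if deleting its edges separates the terminals. Let $\sigma$ be the least fraction of the labels that forms a cut. The *multiplicity* is the largest number of edges with one label.

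For a graph $F$, join two terminals by one two-edge path for each edge $\{u,v\}$ of $F$, and label its edges $u$ and $v$. The cuts are the vertex covers. Hence $\sigma=1-\alpha(F)/|F|$, and the multiplicity is at most $\Delta$.

The product $\mathcal N'[\mathcal N'']$ replaces each edge labeled $u$ by a copy of $\mathcal N''$, in which label $v$ becomes $(u,v)$. A set $X$ of pairs is a cut exactly when the labels $u$ for which $\{v:(u,v)\in X\}$ cuts $\mathcal N''$ form a cut of $\mathcal N'$. Thus both $\sigma$ and the multiplicity are multiplicative.

Define constants successively for $i=1,\dots,J$ by

$$\beta_i=1+\sum_{j<i}\gamma_j,\qquad\eta_i=\frac1{8J\beta_i},\qquad\gamma_i=\lceil2\beta_i(\Delta_i+1)\log\Delta_i\rceil,$$

where $\Delta_i$ is the degree bound in (4.1) for $\eta_i$. Let $(F_i,a_i)$ be the corresponding instance. Let $\mathcal N_i$ be the product of $T_i=\lceil\beta_iT/a_i\rceil$ copies of the network of $F_i$, and let $Q_i$ be its number of labels.

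Since $a_iT_i\le2\beta_iT$, the multiplicity of $\mathcal N_i$ is at most $\Delta_i^{T_i}\le2^{\gamma_iT}$. In the satisfiable case,

$$\sigma(\mathcal N_i)\le(1-a_i)^{T_i}\le2^{-\beta_iT}.$$

In the unsatisfiable case, using $1-x\ge2^{-2x}$ on $[0,1/2]$,

$$\sigma(\mathcal N_i)\ge(1-\eta_ia_i)^{T_i}\ge2^{-T/(2J)}.$$

Let $\mathcal N=\mathcal N_1[\mathcal N_2[\cdots[\mathcal N_J]]]$ and $Q=\prod_iQ_i\ge2^T$. Set

$$k=(J+1)\lceil Q2^{-T}\rceil,\qquad k'=\lceil Q2^{-T/2}\rceil .$$

These numbers satisfy the stated inequalities. An edge of $\mathcal N$ is a tuple $(e_1,\dots,e_J)$ of edges of the factors. If $u_j$ is the label of $e_j$, let the class of this edge in $\Pi_i$, $i\ge1$, be determined by

$$(e_1,\dots,e_{i-1},u_i,\dots,u_J). \tag{4.2}$$

The classes of $\Pi_1$ are the labels of $\mathcal N$. In the unsatisfiable case $\sigma(\mathcal N)\ge2^{-T/2}$, which proves (b).

For (a), choose a smallest cut $X_i$ of each $\mathcal N_i$. Color $\mathcal N_i$ according to reachability from the first terminal after the cut is deleted. Bichromatic edges then have labels in $X_i$. Color $\mathcal N$ recursively. A copy replacing a monochromatic edge receives the color of that edge throughout. A copy replacing a bichromatic edge is colored recursively, with the two colors exchanged if necessary.

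Select the root, and select the class (4.2) if $e_1,\dots,e_{i-1}$ are bichromatic in their factors and $u_i\in X_i$. This family is closed under fathers. An edge of $\mathcal N$ is bichromatic only if all its $e_j$ are, and then its class in $\Pi_J$ is selected. If the father of (4.2) is not selected, some $e_j$ with $j<i$ is monochromatic, so the whole class lies in a monochromatic copy.

Finally, $\mathcal N_j$ has at most $2^{\gamma_jT}Q_j$ edges. The number of selected classes at depth $i\ge1$ is therefore at most

$$\prod_{j<i}\big(2^{\gamma_jT}Q_j\big)\cdot2^{-\beta_iT}Q_i\cdot\prod_{j>i}Q_j=2^{-T}Q .\qquad □$$

### 4.2. The weighted graph.

Let $\mathcal N$ have $r$ edges, and put

$$D=10k',\qquad Z=(4J+8)rD^2,\qquad\ell=Z^{J+1}.$$

For a perfect square $q\ge4$, let $Y$ be the Margulis–Gabber–Galil expander on $q$ nodes, with loops removed [8, section 8]. It has degree at most 8. For an absolute constant $c_0>0$, every set $S$ of at most $q/2$ nodes is left by at least $c_0|S|$ edges.

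We construct $G$ in three steps.

(i) Replace each edge of $Y$ by a copy of $\mathcal N$, identifying its ends with the terminals. Then replace each node of the resulting graph by $D$ nodes, called the *corners* over it.

(ii) For each edge of each copy, join every corner over one end to every corner over the other end by a new path of unit-weight arcs, called a *wire*. A wire consists of a *leg* of $4\ell$ arcs, one arc called its *gate*, and another leg of $4\ell$ arcs. The two ends of the gate are its *ports*.

(iii) In each copy, create a *hub* for every class of the hierarchy. If the class has depth $h$, join its hub to all ports of the wires of that class by arcs of weight $Z^{h-J-1}$.

These hubs are ordinary nodes of $G$. One copy has at most $Z$ legs, at most $Z$ nodes not interior to legs, and at most $Z$ arcs outside legs. Also $k\le Z$, and

$$q\,rD^2\ell\le n\le20qZ\ell .$$

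For fixed $J$ we thus have $n=\Theta(qZ\ell)$ and $m=O(n)$. All weights lie in $[1/n,1]$.

**LEMMA 4.2.** *In case (a) of Lemma 4.1, $G$ has a spanning subgraph $S$ with $M_S\preceq M\preceq4Z^2M_S$. It is contained in a support on $N$ of width at most $\max\{4qk,16Z\}$ and size at most $3n+64qZ^2+16q^2k^2$. It is also contained in the closure of a rooted tree on $N$ of height at most $4qk+8Z+\log(8\ell)$.*

*Proof.* In each copy, delete the gates of all wires belonging to bichromatic edges. For each unselected class with a selected father, delete all but one of the arcs at its hub. Let $S$ be what remains.

A deleted gate is replaced by the two arcs through the selected hub of depth $J$ of its class. These have weight $1/Z$. A deleted hub arc is replaced by the one arc retained at that hub, followed by two arcs through the father's hub.

In both cases the replacement path has at most three arcs and lies in the same copy. Each of its arcs has weight at least $1/Z$ times that of the deleted arc. By the Cauchy–Schwarz inequality, the term of a deleted arc in $M[x]$ is at most $3Z$ times the contribution of that copy to $M_S[x]$. Each copy loses at most $Z$ arcs, so $M\preceq(1+3Z^2)M_S$.

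Let $X$ be the set of selected hubs. Since $Y$ has at most $4q$ edges, $|X|\le4qk$. We assign to every other node an *owner* in $Y$. A corner is owned by the terminal of its own color, and a leg, including its port, has the owner of its corner. All neighbors in $S$ of an unselected hub have one owner. Indeed, either the hub has only one neighbor or Lemma 4.1(a) applies. Assign the hub to that owner. Every arc of $S-X$ now joins nodes with the same owner.

Each owner has at most $8Z$ nodes not interior to legs. Together these are adjacent to at most $8k\le8Z$ nodes of $X$. Eliminate first the interiors of the legs, then the other nodes outside $X$, and then $X$. In the filled graph, $d_t$ is at most $3$, $16Z$, and $4qk$ in the three phases, respectively. The second phase has at most $4qZ$ nodes. This gives the required support.

For the rooted tree, arrange $X$ as a path. Below it, arrange the noninterior nodes of each owner as a separate path. Below each such path, arrange the interior of each of that owner's legs by repeated bisection. □

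The converse applies to every preconditioner of Definition 2.1.

**LEMMA 4.3.** *There is an absolute constant $c_1>0$ such that, in case (b) of Lemma 4.1, every preconditioner of width at most $c_1qk'$ has condition number at least $\ell/(8Z)$.*

*Proof.* Let $c_1=\min\{1,c_0/200\}$. Let $N_0$ consist of the $qD$ corners over the nodes of $Y$, and take $X$ and $W'$ from Lemma 2.2. Color the nodes of $G$ by membership in $W'$. Neither color contains more than three quarters of $N_0$.

We define two families of vectors. A *site* is either a single corner or, for a class of $\Pi_1$ in one copy, the set of all ports of that class together with the hubs of the class and of its descendants.

- The vector of a site equals 1 on the site and along the first $\ell$ arcs of each incident leg. It decreases linearly to 0 along the next $\ell$ arcs and is 0 elsewhere.
- The vector of a leg equals 1 on its middle $2\ell$ arcs. It decreases linearly to 0 at both ends of the leg and is 0 elsewhere.

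Within either family, no arc touches the nonzero sets of two vectors. Every arc of a wire has both ends at value 1 for some vector.

Each of these vectors satisfies $M[f]\le8Z/\ell$. Indeed, each linear ramp contributes $1/\ell$. The only other contributions come from arcs to a root hub, which have weight $1/\ell$. A corner has at most $8Z$ ramps, and a class site has at most $Z$ ramps and $Z$ arcs to the root hub.

Call $f$ *hit* if some bichromatic arc of a wire has $f=1$ at both ends. In that case

$$M[f\mathbf 1_{W'}]\ge1\ge\frac{\ell}{8Z}M[f]. \tag{4.3}$$

Call an edge of $Y$ *broken* if at least $k'$ of the sites and legs of its copy, including the corners over its terminals, have hit vectors.

Consider an unbroken edge. By Lemma 4.1(b), some simple path of $\mathcal N$ between the terminals avoids all classes of $\Pi_1$ whose sites are hit. This path has an inner node. Let $v$ and $v'$ be corners over the two terminals that are not hit. For $b=1,\dots,D$, follow the path along wires from $v$ to $v'$, using the $b$th corner over each inner node. These $D$ routes have no legs or inner corners in common. Since $D>k'$, one of them has no hit leg or corner. None of its arcs can be bichromatic, so $v$ and $v'$ have the same color.

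It follows that, along any nontrivial component of unbroken edges of $Y$, all corners that are not hit have one color. There are more than $0.9D$ such corners over each node of the component. A component with at least $0.9q$ nodes would therefore put more than $0.81qD$ nodes of $N_0$ in one color, which is impossible.

Hence some union of components has between $q/10$ and $q/2$ nodes. To see this, take the complement of the largest component if that component exceeds $q/2$, and otherwise collect components as in Lemma 2.2. By expansion, at least $c_0q/10$ edges are broken.

Each vector is counted in at most eight copies. So one of the two families contains at least $c_0qk'/160>|X|$ hit vectors. The claim follows from (4.3) and Lemma 2.3. □

### 4.3. The inapproximability thresholds.

The two lemmas now combine to give the second main result.

**THEOREM 4.4.** *Fix $0<\varepsilon<1/4$, and let $g(n)=2^{(\log n)^{1-\varepsilon}}$. Unless every problem in $\mathcal{NP}$ is solvable in deterministic time $2^{\log^{O(1)}\nu}$ on inputs of length $\nu$, neither of the following problems has a polynomial algorithm. This holds even for graphs with $m=O(n)$ and weights in $[1/n,1]$.*

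(i) *Distinguish between these cases:*

- *some spanning subgraph $S$ has $\kappa(M_S)\le n^\varepsilon$ and is contained in a support on $N$ of size at most $4n$;*
- *every preconditioner of size at most $g(n)\,n$ has condition number at least $n^{1/2-\varepsilon}$.*

(ii) *Given also $w\le n^\varepsilon$, distinguish between these cases:*

- *some spanning subgraph $S$ has $\kappa(M_S)\le n^\varepsilon$ and is contained in a support on $N$ of width at most $w$;*
- *every preconditioner of width at most $g(n)\,w$ has condition number at least $n^{1-\varepsilon}$.*

*If $g(n)$ is replaced by any constant, both problems are $\mathcal{NP}$-hard.*

*Proof.* Take $J=\lceil4/\varepsilon\rceil$; implied constants may depend on $J$. Take $T$ sufficiently large, which also makes $Z$ large. Suppose for now that $g\le2^{T/4}$. Lemmas 4.2 and 4.3 give the thresholds $4Z^2$ and $Z^J/8$ for the condition number.

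For (i), let $q$ be the largest perfect square not exceeding $rD^2\ell/(32k^2)$. Then

$$n=\Theta(q^2k^2),\qquad\Omega(Z^{2J+2})\le n\le O(Z^{2J+4}).$$

We have $16q^2k^2\le n/2$ and $64qZ^2\le n/2$, so the support of Lemma 4.2 has size at most $4n$.

A support of width $w'$ contains a clique of $w'$ nodes, and thus has size at least $w'^2/2$. A support of size at most $gn$ therefore has width $O(\sqrt g\,qk)$. This is at most $c_1qk'$, so Lemma 4.3 applies. The choice of $J$ gives $4Z^2\le n^\varepsilon$ and $Z^J/8\ge n^{1/2-\varepsilon}$.

For (ii), let $q=Z^2$ and $w=5qk$. Now $n=\Theta(Z^{J+4})$ and $w\le5Z^3\le n^\varepsilon$. The support of Lemma 4.2 has width at most $w$, and $gw\le c_1qk'$. Moreover, $4Z^2\le n^\varepsilon$ and $Z^J/8\ge n^{1-\varepsilon}$.

In both cases the construction takes time $\nu^{O(T)}$. For constant $g$, a constant $T$ suffices, and the reduction is polynomial. Otherwise let $T=2\lceil(\log\nu)^{1/\varepsilon}\rceil$. Then $\log n=O(T^{1+\varepsilon})$, and hence

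$$\log g(n)=O(T^{1-\varepsilon^2})\le T/4$$

for large $\nu$. The reduction is then quasi-polynomial. □

The exponents $1/2$ and $1$ cannot be increased. Consider the subgraph with $n-1+k$ arcs given by [11, Theorem 4.1]. Repeatedly eliminating nodes of degree at most two leaves $O(k)$ nodes, so it has a support of width $O(k)$ and size $O(n+k^2)$. With $k=\lceil\sqrt n\rceil$ this gives linear size and condition number $n^{1/2}\log^{O(1)}n$. With $k=1$ it gives bounded width and condition number $n\log^{O(1)}n$.

Finally, the good preconditioner can be taken from the very families considered in [5].

**COROLLARY 4.5.** *If $G$ may be dense, with weights in $[n^{-4},1]$, Theorem 4.4 remains true when $S$ is required to be a triangulated subgraph with at most $4n$ arcs in (i), and a BCT of depth at most $w$ in (ii).*

*Proof.* Join all nonadjacent pairs of nodes by arcs of weight $n^{-4}$, and let $M'$ be the new Laplacian. Any two nodes are joined in the old graph by fewer than $n$ arcs, each of weight at least $1/n$. Hence $(x_i-x_j)^2\le n^2M[x]$, and so $M\preceq M'\preceq2M$.

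Every lower bound on a condition number thus loses at most a factor 2. Every spanning subgraph $S'\supseteq S$ of the new graph satisfies $M_{S'}\preceq M'\preceq8Z^2M_{S'}$. The slack in the exponents absorbs these constants.

For (i), let $S'$ be the support of Lemma 4.2. For (ii), let $S'$ be the closure of the rooted tree of that lemma, whose height is at most $5qk=w$. □

The condition number of a given preconditioner can be approximated in polynomial time. Therefore, under the same complexity assumption, no polynomial algorithm approximates the condition number of the best BCT subgraph of a given depth within a factor $n^{1-\varepsilon}$, for any fixed $\varepsilon>0$. The depth here is part of the input.

## 5. Conclusion and directions for future work.

The difficulty of designing a triangulated preconditioner for (1.1) lies in the choice of its support. Once a support is fixed, a union of star forests with auxiliary nodes matches every matrix on it, up to factors polylogarithmic in $|W|$ and $U$, and it can be recomputed in polynomial time whenever $\Theta$ changes. Without a support, and assuming that $\mathcal{NP}$ has no quasi-polynomial algorithms, no polynomial method can guarantee a better exponent than the known worst-case constructions, even on graphs that have excellent triangulated subgraphs.

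Several questions remain open. Theorem 3.4 depends on $\log U$, which grows along an IP trajectory, and a bound independent of the weights would be preferable. Its algorithm solves linear programs, and we make no claim about practical speed. We also do not know whether auxiliary nodes can be avoided when the competing matrix has none. Theorem 4.4 leaves room for approximation algorithms on restricted graphs, such as planar ones, and for BCTs of fixed depth. Finally, both theorems concern condition numbers, and it would be interesting to have counterparts for the actual number of PCG iterations.
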